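# Asymptotic Delay–Power–Feedback Tradeoff of Computation Offloading in Computation-Constrained Mobile Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile terminal (MT) that offloads tasks to a computation-constrained edge server must keep that server busy without overloading it. Existing policies do so by reading the remote queue state information (RQSI) in every slot. We determine how much of this information is needed. The model has one MT, one server, i.i.d. fading, and bounded i.i.d. arrivals and server capacities. Let $\varepsilon$ be the power allowed above the minimum for stability, $R$ the information rate of the feedback, and $\sigma^2>0$ the variance of the server capacity. As $\varepsilon\to0$, the least average backlog, which is proportional to the delay, has order $1/(\varepsilon+\sqrt{\min\{R,\varepsilon\}})$, uniformly in $R$. If $R\ll\varepsilon^2$, feedback is asymptotically useless, and we find the exact constant. If $\varepsilon^2\ll R\ll\varepsilon$, the least backlog is asymptotic to $\kappa\sigma/\sqrt R$, where $\kappa\approx1.946$ comes from the first zero of the Airy function. If $R\gg\varepsilon$, suitably designed feedback is asymptotically as good as perfect RQSI. A closed-form policy attains the middle law over a Gaussian link whose past outputs are known to the server. For polled feedback of $B$ bits per slot, with $\varepsilon^2\ll B\ll\varepsilon/\ln(1/\varepsilon)$, we also find the exact law. It is worse by an unbounded factor.

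## I. Introduction

Mobile edge computing (MEC) lets an MT save power by sending tasks to a nearby server. Such a server has limited capacity, so offloaded tasks wait in a second queue. Meng et al. [1] modeled this cascade and derived an approximately optimal water-filling policy driven by the channel and by both queues. In their simulations, its advantage is most pronounced when the server is computation-constrained, and they attribute this to the RQSI.

The MT observes its channel and its own queue directly, but the RQSI has to be sent to it. We therefore ask how the best possible delay depends on the amount of information sent. There are two difficulties.

- **Challenges due to the queue boundary.** The MT may use any code and unlimited memory, so a lower bound must be information-theoretic. However, a queue forgets its past whenever it empties. Its uncertainty can therefore fall without any feedback, at a price in power.
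- **Challenges due to the power constraint.** The MT cannot act freely on what it learns. Its rates must stay close to water-filling, and it can only send tasks that it holds.

Our contributions concern the computation-constrained model of Section III in the limit $\varepsilon\to0$.

- We find the order of the least backlog for every feedback rate. We also prove the following sharp asymptotics (Theorem 6), where $\Delta$ is the marginal power cost of unused server capacity.

| Feedback rate (nats per slot) | Least average backlog |
|---|---|
| $R\ll\varepsilon^2$ | $\sigma^2\Delta/(2\varepsilon)$, as with no RQSI |
| $\varepsilon^2\ll R\ll\varepsilon$ | $\kappa\sigma/\sqrt R$ |
| $R\gg\varepsilon$ | as with perfect RQSI, of order $\varepsilon^{-1/2}$ |

- We show that any policy designed for perfect RQSI can run unchanged on a synthetic RQSI of low information rate (Theorem 3). We also attain the middle law over a Gaussian link whose past outputs are known to the server (Theorem 5).
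- For polled feedback of $B$ bits per slot, with $\varepsilon^2\ll B\ll\varepsilon/\ln(1/\varepsilon)$, we show that the least backlog is asymptotic to $\frac{2\sigma}{3}\sqrt{2\ln(\sqrt B/\varepsilon)/B}$ (Theorem 7).

Section II reviews earlier work, and Section III sets up the problem. Section IV gives the lower bounds, and Section V gives the policies and the optimal tradeoff. Section VI treats polled feedback, and Section VII concludes. The proofs are in the appendices.

## II. Related Works

### A. Delay Tradeoffs and Queue Information

For a fading link with an observed queue, Berry and Gallager [2] showed that excess power $\varepsilon$ forces delay $\Omega(\varepsilon^{-1/2})$. Neely [3] extended this to downlinks and attained it up to a logarithm. For a queue with controlled arrivals, Kim and Randhawa [4] and Qu and Varma [5] compared static and dynamic control. In [5] the respective orders are $1/\varepsilon$ and $\varepsilon^{-1/2}$. These correspond to the two ends of our tradeoff. We use the device of [5] for avoiding the logarithm, namely a drift inversely proportional to the distance from a boundary.

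Limited messaging has been studied in load balancing [6], [7]. In particular, Mendelson and Kuang [7] track a heavily loaded queue to accuracy $x$ with $O(x^{-2})$ event-triggered messages per unit time. That scaling agrees with our middle regime. These works count messages and do not involve power.

### B. Control Under Information Constraints

Rate–cost tradeoffs are best understood for linear systems with quadratic cost, where linear signaling over a Gaussian channel is optimal for scalar Gaussian plants [8], [9]. Guo and Kostina [10] treat rate-limited sampling of continuous Markov processes. For general systems, Atay et al. [11] bound the prefix-free rate by the directed information plus a gap of several bits per step. In our problem the rate itself tends to zero, so such a gap is uninformative.

The closest work to our middle regime is that of Leighton et al. [12]. They bound the information needed to maintain a steady state by the entropy rate of the uncontrolled dynamics. They also reduce the resulting frontier to a Schrödinger ground-state problem and study a time-reversal protocol. Our entropy bound and our resampling link follow these principles. We carry them out for a reflected, possibly lattice-valued queue with a power-limited controller, and we find the range of rates in which they determine the delay. The low-rate regime and the polled link need different arguments.

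We also use the decoupling inequality of Xu and Raginsky [13], an entropy continuity argument of Polyanskiy and Wu [14], and exponential drift bounds in the style of Hajek [15].

## III. System Model and Problem Formulation

### A. MEC System Model

We use the single-MT model of [1] in normalized units, with a constant local scale factor and bounded arrivals and capacities. In slot $n=0,1,\dots$, an amount $A(n)$ of work arrives, the server can process $S(n)$, and the channel gain is $H(n)$. The three sequences are i.i.d. and mutually independent. We assume
$$0\le A,S\le m,\quad \mathbb EA=\lambda,\quad \mathbb ES=\mu,\quad \operatorname{Var}S=\sigma^2>0,\quad H>0,\quad \mathbb EH<\infty .$$
Rayleigh fading is included. If the MT computes $v_l(n)\ge0$ locally and transmits $v_t(n)\ge0$, it spends
$$P(n)=c\,v_l(n)^2+\frac{e^{v_t(n)}-1}{H(n)},\qquad c>0. \tag{1}$$

Let $v^*(H)=[\ln(bH)]^+$ be the water-filling rate, with $b$ chosen so that $\mathbb Ev^*(H)=\mu$. Put
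$$\nu=\lambda-\mu,\qquad \Delta=2c\nu-b,\qquad P^*=c\nu^2+\mathbb E[b-1/H]^+ .$$
**Throughout, we assume $\Delta>0$.** This is the strict form of the computation-constrained scenario of [1]. It says that offloading is still cheaper at the margin than local computing when the server is fully loaded.

### B. Queue Dynamics

Both queues start empty. The actions must satisfy $v_l(n)+v_t(n)\le Q_l(n)$, and
$$\begin{aligned}Q_l(n+1)&=Q_l(n)-v_l(n)-v_t(n)+A(n),\\ Q_r(n+1)&=[Q_r(n)-S(n)]^++v_t(n).\end{aligned} \tag{2}$$
The total backlog is $Q=Q_l+Q_r$, and the unused capacity is $U(n)=[S(n)-Q_r(n)]^+$. For any process $Z$, write
$$\langle Z\rangle=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb EZ(n).$$
As in [1], the average delay is $\langle Q\rangle/\lambda$.

### C. Offloading Policy and Feedback

**Definition 1 (Policy and Feedback Rate).** Let $\omega$ be a random seed independent of the three sequences. It contains all link noise and randomization. At the start of slot $n$, the MT receives a symbol $Y(n)$. This may be any function of $\omega$, of $S$ and $A$ before slot $n$, and of $H$ up to slot $n$. The actions in slot $n$ are measurable with respect to
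$$\mathcal G_n=\sigma\big(A(j),\,j<n;\ H(j),Y(j),\,j\le n\big).$$
Let $\mathbf S$ be the whole capacity sequence, and let $J_n=I(\mathbf S;\mathcal G_n)$, in nats. The *feedback rate* is $\limsup_N J_N/N$.

This rate counts everything the MT learns about the server, including what it learns from timing or silence. The server is assumed to know its own past capacities.

**Definition 2 (Gaussian Link).** A Gaussian link of rate $R$ delivers $Y(n)=\phi(n)+W(n)$. The noises $W(n)$ are fresh standard normal variables, and $\langle\phi^2\rangle\le2R$. The signal $\phi(n)$ may depend on past capacities and past link outputs.

On this link $J_n-J_{n-1}\le\frac12\ln(1+\mathbb E\phi(n)^2)$, so the feedback rate is at most $R$.

### D. Problem Formulation

**Problem 1 (Delay–Power–Feedback Tradeoff).** Call $\langle P\rangle-P^*$ the *excess power*. For $\varepsilon>0$ and $R\in[0,\infty]$, find
$$Q^*(\varepsilon,R)=\inf\{\langle Q\rangle:\ \text{excess power}\le\varepsilon,\ \text{feedback rate}\le R\}.$$

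Let $Q_G^*(\varepsilon,R)\ge Q^*(\varepsilon,R)$ be the corresponding infimum over a Gaussian link of rate $R$.

We write $\tilde S=S-\mu$, and $\Sigma_k$ for a sum of $k$ independent copies of $\tilde S$. The notation $x\ll y$ means $x/y\to0$ as $\varepsilon\to0$. Constants $K$ depend only on the system, and constants $K_\eta$ also depend on $\eta$. Both may change from line to line.

## IV. Lower Bounds via Information Constraints

### A. Power Accounting

A small power budget limits both server idleness and variation of the local rate.

**Lemma 1 (Power Accounting).** Every policy with $\langle Q\rangle<\infty$ satisfies
$$\langle \Delta U+c(v_l-\nu)^2\rangle\le\langle P\rangle-P^* .$$

*Proof:* See Appendix A.

### B. Bounds over a Window

Over a window much shorter than $1/R$, the transmissions are almost independent of the capacities in that window. This gives the first bound below.

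**Theorem 1 (Window Bounds).** Suppose a policy has finite backlog, excess power at most $\varepsilon$, and feedback rate at most $R$. For every integer $T\ge1$,
$$\langle Q\rangle\ge\mathbb E\max_{0\le k\le T}\Big(-\Sigma_k-\frac{k\varepsilon}{\Delta}\Big)-mT\sqrt{R/2}, \tag{3}$$
$$\langle Q\rangle\ge\mathbb E[-\Sigma_T]^+-T\sqrt{\varepsilon/c}. \tag{4}$$

*Proof:* See Appendix B.

### C. The Entropy Bound

Let $-\zeta\approx-2.3381$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $\psi(y)$ be proportional to $\mathrm{Ai}(y-\zeta)$ for $y>0$ and zero otherwise, with $\int\psi^2=1$. Define
$$\gamma=2\psi'/\psi\ \text{ on }(0,\infty),\qquad \kappa=(2\zeta/3)^{3/2}\approx1.946 .$$

**Theorem 2 (Entropy Bound).** For every $\eta>0$ there is $\delta_\eta>0$ with the following property. Suppose a policy has $\langle Q\rangle\le q$, excess power at most $\varepsilon$, and feedback rate at most $R$. If $q\ge1/\delta_\eta$ and $\varepsilon q\le\delta_\eta$, then
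$$Rq^2\ge(1-\eta)\kappa^2\sigma^2 .$$

*Proof:* See Appendix C.

**Remark 1 (Role of the Boundary).** The condition on $\varepsilon q$ cannot be dropped. A backlog of order $1/\varepsilon$ is achievable with $R=0$, because idleness alone then removes the uncertainty that the server creates.

## V. Delay-Optimal Offloading with Limited Feedback

### A. Synthetic RQSI

Let $X\ge0$ be a random variable independent of $S$. The server starts with $X_0$ distributed as $X$. After slot $n$, it draws $(X_{n+1},S'(n))$ from the conditional law of $(X,S)$ given
$$X-S=X_n-S(n). \tag{5}$$
It reports $S'(n)$, and the MT treats this as the true capacity.

**Theorem 3 (Synthetic RQSI).** Any policy can be run on the reports $S'$. Its average power is unchanged, its feedback rate becomes at most $I(S;X-S)$, and its average backlog grows by at most $\mathbb EX$. Taking $X$ with density $\psi(x/s)^2/s$ for a suitable scale $s$ gives, as $R\to0$ and uniformly in $\varepsilon$,
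$$Q^*(\varepsilon,R)\le Q^*(\varepsilon,\infty)+(1+o(1))\,\frac{\kappa\sigma}{\sqrt R}. \tag{6}$$

*Proof:* See Appendix D.

The link (5) is tailored to the law of $S$. To work over prescribed links, we need an explicit policy.

### B. A Closed-Form Tracking Policy

Suppose that in slot $n$ the MT learns a *request*
$$r(n)=\rho(n)+\sigma_0W(n),\qquad \sigma_0\in\{0,\sigma\},$$
where $\rho(n)$ is determined by $S$ and $W$ before slot $n$. The MT aims to offload slightly less than $\mu+r(n)$, and records the amount that it still owes in a counter $Z$.

Fix $\delta=\min\{\nu/4,\mu/2\}$ and a large constant $\ell$. For a width $L\ge\max\{2\ell,m\}$, define
$$w(x)=-\operatorname{sgn}(x)\,\ell\left[\frac1{\max\{L-|x|,\ell\}}-\frac1L\right]\in[-1,1].$$
With a bias $\beta>0$ and $Z(0)=0$, the planned rates and the counter are
$$\hat v_l(n)=\nu\big[1-w(Q_l(n)-2L)\big],\qquad \hat v_t(n)=v^*(H(n))\Big[1-\frac\delta\mu w(Z(n))\Big], \tag{7}$$
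$$Z(n+1)=Z(n)+\mu-\beta-L^{-2}+r(n)-\hat v_t(n). \tag{8}$$
If $\hat v_l+\hat v_t>Q_l$, both rates are scaled down so that their sum is $Q_l$.

The performance is governed by a virtual queue that involves neither the fading nor the arrivals:
$$X(n)=\sum_{j<n}\big(r(j)-\tilde S(j)\big),\qquad Q_v(n)=\max_{k\le n}\big[X(n)-X(k)-\beta(n-k)\big]. \tag{9}$$

**Theorem 4 (Tracking Policy).** Let $\ell$ be large enough, depending only on the system. Suppose that $|\rho(n)|\le\delta/8$, $\beta+L^{-2}\le\delta/8$, and $N^{-1}\sum_{n<N}\mathbb E\rho(n)\to0$. Then
$$\langle P\rangle-P^*\le\Delta\beta+K\big(L^{-2}+\beta^2+\langle\rho^2\rangle\big),\qquad \langle Q\rangle\le\langle Q_v\rangle+KL .$$

*Proof:* See Appendix E.

### C. Signaling over a Gaussian Link

The server can compute $X(n)$ from its capacities and the past link outputs. For a scale $s$ and cutoffs $\ell_0,y_1$, let $\bar x$ be the projection of $x$ onto $[\ell_0,y_1s]$. The signal and the request are
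$$\phi(n)=\frac\sigma s\,\gamma\big(\bar X(n)/s\big),\qquad r(n)=\sigma Y(n). \tag{10}$$

**Theorem 5 (Gaussian Link).** For every $\eta>0$ and all sufficiently small $R>0$, the parameters in (7)–(10) can be chosen so that
$$\langle\phi^2\rangle\le2R,\qquad \langle P\rangle-P^*\le K_\eta R,\qquad \langle Q\rangle\le(1+\eta)\frac{\kappa\sigma}{\sqrt R}.$$

*Proof:* See Appendix F.

### D. The Optimal Tradeoff

**Theorem 6 (Delay–Power–Feedback Tradeoff).** Under the assumptions of Section III, let $\varepsilon\to0$ and $R=R(\varepsilon)\in[0,\infty]$.

1. Uniformly in $R$, both $Q^*(\varepsilon,R)$ and $Q_G^*(\varepsilon,R)$ are $\Theta\big(1/(\varepsilon+\sqrt{\min\{R,\varepsilon\}})\big)$.
2. If $R\ll\varepsilon^2$, both are asymptotic to $\sigma^2\Delta/(2\varepsilon)$. This is attained without feedback.
3. If $\varepsilon^2\ll R\ll\varepsilon$, both are asymptotic to $\kappa\sigma/\sqrt R$.
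4. If $R\gg\varepsilon$, then $Q^*(\varepsilon,R)\sim Q^*(\varepsilon,\infty)$.

*Proof:* See Appendix G.

**Remark 2 (Insights on the RQSI).**

- RQSI changes the delay exponent from $1$ to $1/2$. No policy that uses only the channel and the local queue stays within a constant factor of the optimum as $\varepsilon\to0$.
- A feedback rate of order $\varepsilon$ is necessary and sufficient for order-optimal delay. In particular, the required information per task tends to zero.
- In the middle regime, the leading term of the backlog does not depend on the arrivals, the fading, or the power budget. Doubling $\varepsilon$ gains nothing to first order, while quadrupling $R$ halves the delay.

## VI. Extension to Polled Digital Feedback

On a *polled link*, the MT decides in each slot whether to poll, using its observations and any shared randomness. The server answers a poll with a nonempty word from a binary prefix-free code, which may change from poll to poll. Without a poll, nothing is received. Let $Q_D^*(\varepsilon,B)$ be the least backlog with excess power at most $\varepsilon$ and at most $B$ bits per slot on average. Such a link has feedback rate at most $B\ln2$.

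**Theorem 7 (Polled Link).** If $\varepsilon^2\ll B\ll\varepsilon/\ln(1/\varepsilon)$, then
$$Q_D^*(\varepsilon,B)\sim\frac{2\sigma}{3}\sqrt{\frac{2\Lambda}{B}},\qquad \Lambda=\ln\frac{\sqrt B}{\varepsilon}.$$
Periodic polling is asymptotically optimal.

*Proof:* See Appendix H.

**Remark 3 (Cost of Polling).** Since $\Lambda\to\infty$, a polled link is worse than a Gaussian link of the same rate by an unbounded factor. The server cannot raise an alarm between polls. At $t$ slots after a poll, the MT therefore needs a reserve of about $\sigma\sqrt{2\Lambda t}$ at the server. Averaging over a period gives the factor $2/3$.

## VII. Conclusion

For one MT and one computation-constrained server, we found the order of the optimal delay at every feedback rate as the excess power vanishes. We also obtained sharp asymptotics away from the transitions $R\asymp\varepsilon^2$ and $R\asymp\varepsilon$, and a sharp law for polled feedback in an intermediate range of rates. We have not determined the constants at the two transitions, or evaluated the perfect-RQSI constant in part 4 of Theorem 6.

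## Appendix A: Proof of Lemma 1

The rate $v^*$ minimizes $e^v/H-bv$ over $v\ge0$. Hence $d(v,H)=(e^v-e^{v^*})/H-b(v-v^*)$ is nonnegative. The power (1) equals
$$c\nu^2+[b-1/H]^++2c\nu(v_l-\nu)+b(v_t-v^*)+c(v_l-\nu)^2+d(v_t,H). \tag{11}$$
Summing (2) over $n<N$ gives
$$\sum\mathbb E(v_t-\mu)=\mathbb EQ_r(N)-\sum\mathbb EU,\qquad \sum\mathbb E(v_l-\nu)=\sum\mathbb EU-\mathbb EQ(N). \tag{12}$$
Therefore
$$\sum\mathbb E(P-P^*)\ge\sum\mathbb E\big[\Delta U+c(v_l-\nu)^2\big]-2c\nu\,\mathbb EQ(N).$$
The backlog starts at zero and grows by at most $m$ per slot, so $\sum_{n\le N}Q(n)\ge Q(N)^2/(2m)$. Thus $\langle Q\rangle<\infty$ implies $\mathbb EQ(N)=O(\sqrt N)$. Divide by $N$ and let $N\to\infty$. ∎

## Appendix B: Proof of Theorem 1

For $n\ge T$, let $\mathbf v_n$ and $\mathbf s_n$ be the vectors of $v_t(j)$ and $S(j)$ over $n-T\le j<n$. By (2),
$$Q_r(n)\ge f(\mathbf v_n,\mathbf s_n):=\max_{0\le k\le T}\sum_{j=n-k}^{n-1}\big(v_t(j)-S(j)\big).$$
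For deterministic $\mathbf v$, put $\bar f(\mathbf v)=\mathbb Ef(\mathbf v,\mathbf s_n)$. Changing one capacity changes $f$ by at most $m$. The bounded differences inequality [16, Sec. 6.1] gives
$$\ln\mathbb Ee^{t(\bar f(\mathbf v)-f(\mathbf v,\mathbf s_n))}\le t^2Tm^2/8 .$$
The Donsker–Varadhan inequality states that $I(Y;Z)\ge\mathbb Eg(Y,Z)-\ln\mathbb Ee^{g(Y,Z')}$, where $Z'$ is an independent copy of $Z$. Following [13], apply it to $g=t(\bar f-f)$ and optimize over $t>0$. This yields
$$\mathbb EQ_r(n)\ge\mathbb E\bar f(\mathbf v_n)-m\sqrt{T\,I(\mathbf v_n;\mathbf s_n)/2}.$$
Since $\mathbf s_n$ is independent of $\mathcal G_{n-T}$,
$$I(\mathbf v_n;\mathbf s_n)\le I(\mathcal G_n;\mathbf s_n\mid\mathcal G_{n-T})\le J_n-J_{n-T}.$$
The long-run average of the right side is at most $TR$.

By (12) and Lemma 1, each coordinate of the average of $\mathbb E\mathbf v_n$ over $T\le n<N$ is at least $\mu-\varepsilon/\Delta-o(1)$. The function $\bar f$ is convex, continuous and nondecreasing. Averaging over $n$ and applying Jensen's inequality to both terms proves (3).

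For (4), the increment of $Q$ is $(A-\lambda)-\tilde S-(v_l-\nu)+U$. With sums over the same window,
$$Q(n)+\sum|v_l-\nu|\ge\Big[\sum(A-\lambda)-\sum\tilde S\Big]^+ .$$
By conditional Jensen, the right side has mean at least $\mathbb E[-\Sigma_T]^+$. Lemma 1 gives $\langle|v_l-\nu|\rangle\le\sqrt{\varepsilon/c}$, and (4) follows. ∎

## Appendix C: Proof of Theorem 2

**1) Airy facts.** On $(0,\infty)$ we have $\psi''=(y-\zeta)\psi$, so
$$2\gamma'+\gamma^2=4(y-\zeta). \tag{13}$$
The function $y\gamma(y)$ is analytic at $0$, with value $2$. The standard expansion $\mathrm{Ai}'(y)/\mathrm{Ai}(y)=-\sqrt y+O(1/y)$ and (13) show that $\gamma\to-\infty$ and $\gamma'\to0$ at infinity.

Moreover, $\gamma'<0$ everywhere. Indeed $\gamma''=2-\gamma\gamma'$, so once $\gamma'$ is nonnegative it stays nonnegative, which contradicts $\gamma\to-\infty$.

**2) A test function.** Fix $\eta\in(0,1)$, and choose $y_1>0$ with $|\gamma'|\le\eta$ on $[y_1,\infty)$. Take a smooth positive function $\chi$ on $\mathbb R$ such that $\chi'$ has compact support, $0\le\chi'\le1$, and $\chi(y)=y+\eta$ on $[0,y_1]$. Then $\tau=\gamma\circ\chi$ is bounded and has bounded derivatives. By (13),
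$$F:=-2\tau'-\tau^2=4(\zeta-\chi)+2\gamma'(\chi)(1-\chi').$$
For $y\ge0$ this is at least $4(\zeta-2\eta-y)$. Since $F$ is Lipschitz, for all real $y$,
$$F(y)\ge4(\zeta-2\eta-y^+)-K_\eta\,y^- . \tag{14}$$

**3) Entropy balance.** Assume $R<\infty$ and put $s=3q/(2\zeta)$. Let $V$ be a Laplace variable with $\mathbb E|V|=\theta s$, independent of everything else. The parameter $\theta$ is chosen below. With $h$ denoting differential entropy, put
$$O_n=Q_r(n)+V,\qquad \Phi_n=h(O_n\mid\mathcal G_n).$$
Then $h(V)\le\Phi_n\le\ln(2e(mn+\theta s))$. We follow one slot in three stages.

*Service.* The capacity $S(n)$ is independent of $(O_n,\mathcal G_n)$. Therefore
$$h(O_n-S(n)\mid\mathcal G_n)-\Phi_n=I(S(n);O_n-S(n)\mid\mathcal G_n)\ge I_n:=I(S(n);O_n-\tilde S(n)).$$

*Reflection.* Let $p$ be the conditional density of $O_n-S(n)+U(n)$ given $\mathcal G_n$. It is a mixture of translates of the Laplace density, so $\ln p$ is $1/(\theta s)$-Lipschitz. As in [14], Gibbs' inequality gives
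$$h(O_n-S(n)\mid\mathcal G_n)\le-\mathbb E\ln p(O_n-S(n))\le h(O_n-S(n)+U(n)\mid\mathcal G_n)+\frac{\mathbb EU(n)}{\theta s}.$$

*Transmission and feedback.* Adding the $\mathcal G_n$-measurable amount $v_t(n)$ produces $O_{n+1}$ and does not change the conditional entropy. The variable $O_{n+1}$ is determined by $(\mathbf S,\mathcal G_n,V)$. Conditioning on $\mathcal G_{n+1}$ therefore lowers the entropy by at most $I(\mathbf S;\mathcal G_{n+1}\mid\mathcal G_n)=J_{n+1}-J_n$.

The three stages together give
$$I_n\le\Phi_{n+1}-\Phi_n+J_{n+1}-J_n+\frac{\mathbb EU(n)}{\theta s}. \tag{15}$$

**4) A lower bound on $I_n$.** Put $t(y)=\tau(y/s)/s$. For large $s$ we have $m|t|\le1/2$. For each $y$, the variable $1+\tilde S\,t(y)$ has mean one. The Donsker–Varadhan inequality thus gives
$$I_n\ge\mathbb E\ln\big(1+\tilde S(n)\,t(O_n-\tilde S(n))\big).$$
Use $\ln(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$, and expand $t$ around $O_n$. By independence and (14),
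$$I_n\ge\frac{\sigma^2}{2s^2}\mathbb EF(O_n/s)-\frac{K_\eta}{s^3}\ge\frac{2\sigma^2}{s^2}\Big(\zeta-2\eta-\frac{\mathbb EQ_r(n)}s-K_\eta\theta\Big)-\frac{K_\eta}{s^3}.$$
Now average (15) over $n$. Since $\langle U\rangle\le\varepsilon/\Delta$ and $\zeta-q/s=\zeta/3$,
$$Rs^2\ge2\sigma^2\Big(\frac\zeta3-2\eta-K_\eta\theta\Big)-\frac{K_\eta}s-\frac{\varepsilon s}{\Delta\theta}.$$
Choose $\theta$ small, and then $\delta_\eta$ small, so that the right side is at least $2\sigma^2\zeta/3-K\eta$. Since $q=2\zeta s/3$, we obtain $Rq^2\ge\kappa^2\sigma^2-K\eta$. Rescaling $\eta$ finishes the proof. ∎

## Appendix D: Proof of Theorem 3

**1) Simulation.** Suppose that $X_n$ is distributed as $X$ and is independent of the earlier reports. Then $X_n-S(n)$ is distributed as $X-S$ and is also independent of them. By (5), the pair $(X_{n+1},S'(n))$ has the product law of $(X,S)$ and is independent of the earlier reports. By induction, $S'$ is i.i.d. with the law of $S$.

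The resampling uses fresh randomness, so $S'$ is independent of the arrivals, the fading and the seed of the original policy. Give that seed to the MT and run the policy on $S'$. The actions, the local queue and the simulated remote queue $Q_r'$ then have their original joint law.

The real remote queue satisfies $Q_r(n)\le Q_r'(n)+X_n$. This holds at $n=0$, and it propagates because
$$[Q_r'(n)+X_n-S(n)]^+=[Q_r'(n)-S'(n)+X_{n+1}]^+\le[Q_r'(n)-S'(n)]^++X_{n+1}.$$

The report $S'(n)$ depends on $\mathbf S$ and on the earlier reports only through $X_n-S(n)$. Hence
$$J_{n+1}-J_n\le I(S'(n);X_n-S(n))=I(S;X-S).$$

**2) The Airy density.** Multiply $\psi''=(y-\zeta)\psi$ by $\psi$ and by $y\psi'$, and integrate. The results are $\int\psi'^2+\int y\psi^2=\zeta$ and $\int\psi'^2=2\int y\psi^2-\zeta$. Thus $\int\psi'^2=\zeta/3$ and $\mathbb EX=2\zeta s/3$.

Let $g_y=\psi(y+\tilde S/s)$ and $\operatorname{Ent}(G)=\mathbb E[G\ln(G/\mathbb EG)]$. Then
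$$I(S;X-S)=\int\operatorname{Ent}(g_y^2)\,dy .$$
For $y\ne0$, Taylor expansion gives $s^2\operatorname{Ent}(g_y^2)\to2\sigma^2\psi'(y)^2$.

For domination, use $\ln x\le x-1$ and $\operatorname{Var}(g^2)\le\mathbb E[(g-\mathbb Eg)^2(g+\mathbb Eg)^2]$. For $s\ge m$ and $g_y\not\equiv0$, these give
$$\operatorname{Ent}(g_y^2)\le\frac{\operatorname{Var}(g_y^2)}{\mathbb Eg_y^2}\le4(\sup g_y-\inf g_y)^2\le\frac{4m^2}{s^2}\sup_{|z-y|\le1}\psi'(z)^2 .$$
The last supremum is integrable in $y$. By dominated convergence, $s^2I(S;X-S)\to2\sigma^2\zeta/3$.

Rate $R$ is therefore met with $s=(1+o(1))\sigma\sqrt{2\zeta/(3R)}$. Then $\mathbb EX=(1+o(1))\kappa\sigma/\sqrt R$, which proves (6). ∎

## Appendix E: Proof of Theorem 4

We use the following consequence of Jensen's inequality several times. If $\theta,a>0$ and $\mathbb Ee^{\theta y_j}\le C$ for all $j\ge0$, then
$$\mathbb E\max_j(y_j-aj)\le\frac1\theta\ln\frac{C}{1-e^{-\theta a}}. \tag{16}$$

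**Lemma 2 (Confinement).** Let $x_n$ be adapted to $(\mathcal F_n)$, with $x_0$ deterministic and $|x_{n+1}|\le|x_n+\xi_n|$. Suppose that, for some $a>0$,
$$\mathbb E[e^{|\xi_n|/2}\mid\mathcal F_n]\le K_0,\qquad \mathbb E[\xi_n\mid\mathcal F_n]=a\,w(x_n)+e_n,\qquad |e_n|\le a/4 .$$
If $\ell$ is large enough in terms of $a$ and $K_0$, then there are $\theta\in(0,1/4]$ and $C$, independent of $L\ge2\ell$, such that
$$\langle w(x)^2\rangle\le C\big(L^{-2}+\langle e^2\rangle\big),\qquad \limsup_n\mathbb E\cosh(\theta x_n)\le Ce^{\theta L}.$$
If $x_0=0$, the second bound holds for every $n$.

*Proof:* Choose $K_1$ with $\frac12\mathbb E[\xi_n^2e^{|\xi_n|/4}\mid\mathcal F_n]\le K_1$. Let $u(x)=1/\max\{L-|x|,\ell\}$, and put
$$V(x)=\int_0^{|x|}\big(u(y)-1/L\big)\,dy .$$
This function is nonnegative and nondecreasing in $|x|$. It satisfies $V'=-w/\ell$ and, almost everywhere, $V''\le u^2\le2V'^2+2L^{-2}$. Also, $\ln u$ is $1/\ell$-Lipschitz.

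For $\ell\ge8$ and $a\ell\ge2K_1+2$, Taylor's formula gives
$$\mathbb E[V(x_{n+1})-V(x_n)\mid\mathcal F_n]\le-a\ell V'^2+|V'||e_n|+K_1u^2\le-V'^2+e_n^2+2K_1L^{-2},$$
where the functions are evaluated at $x_n$. Summing proves the first bound.

If $|x_n|\ge L-\ell$, then $|w(x_n)|\ge1/2$, so the drift toward zero is at least $a/4$. For small $\theta$,
$$\mathbb E[e^{\theta\operatorname{sgn}(x_n)\xi_n}\mid\mathcal F_n]\le1-\theta a/4+K_1\theta^2=:\varrho<1 .$$
If $|x_n|<L-\ell$, the conditional mean of $\cosh(\theta x_{n+1})$ is at most $K_0e^{\theta L}$. In both cases,
$$\mathbb E[\cosh(\theta x_{n+1})\mid\mathcal F_n]\le\varrho\cosh(\theta x_n)+K_0e^{\theta L}.$$
Iterating proves the second bound. ∎

**1) The counter and the local queue.** Let $\mathcal F_n$ be generated by $A,S,H,W$ before slot $n$. The moment condition of Lemma 2 holds in both applications below, because $\hat v_t\le\frac32v^*$ and $\mathbb Ee^{v^*}\le1+b\,\mathbb EH$.

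First apply the lemma to $Z$, with $a=\delta$ and $e_n=\rho(n)-\beta-L^{-2}$.

Next apply it to $x_n=Q_l(n)-2L$, with $\xi_n=A(n)-\hat v_l(n)-\hat v_t(n)$, $a=\nu$ and $e_n=\delta w(Z(n))$. Here $x_{n+1}=x_n+\xi_n+z(n)$, where $z=[\hat v_l+\hat v_t-Q_l]^+$ is the shortfall. When $z(n)>0$, we have $x_{n+1}=A(n)-2L\le0$. So the condition $|x_{n+1}|\le|x_n+\xi_n|$ holds.

We conclude that $\langle Q_l\rangle+\langle|Z|\rangle\le KL$ and
$$\langle w(Z)^2\rangle+\langle w(Q_l-2L)^2\rangle\le K\big(L^{-2}+\beta^2+\langle\rho^2\rangle\big). \tag{17}$$
Moreover, $z(n)\le\theta^{-1}e^{\theta(2\nu+3v^*/2)}e^{-2\theta L}e^{-\theta x_n}$, and $H(n)$ is independent of $\mathcal F_n$. Hence $\langle z\rangle\le Ke^{-\theta L}$.

**2) Power.** The actual power is at most the planned power, which is (11) evaluated at $(\hat v_l,\hat v_t)$. By (8), the time average of $\mathbb E\hat v_t$ converges to $\mu-\beta-L^{-2}$. Conservation of work in the local queue gives $\langle\hat v_l-\nu\rangle\le\beta+L^{-2}+\langle z\rangle$. The linear terms of (11) thus contribute at most $\Delta\beta+KL^{-2}$.

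For $|t|\le1/2$, we have $d((1+t)v^*,H)\le\frac b2t^2v^{*2}e^{v^*/2}$. The remaining terms of (11) are therefore bounded by a constant multiple of (17).

**3) The remote queue.** Induction on (2), using $S\le m$ and $v_t\le\hat v_t$, gives
$$Q_r(n)\le m+\max_{k\le n}\sum_{j=k}^{n-1}\big(\hat v_t(j)-S(j)\big).$$
Substituting (8) and (9), we obtain
$$Q_r(n)\le m+Q_v(n)-Z(n)+\max_{k\le n}\big[Z(k)-(n-k)L^{-2}\big].$$
By Lemma 2 and (16), the last maximum has mean at most $KL$. ∎

## Appendix F: Proof of Theorem 5

Fix a small $\eta>0$, and choose $y_1>\zeta$ with $\gamma(y_1)\le-2/\eta$. Put
$$g(x)=\gamma(\bar x/s)/s,\qquad k(x)=-\gamma'(\bar x/s)/s^2>0 .$$
The process $X(n)$ is a Markov chain with increment $\xi=\sigma^2g(X)+\sigma W-\tilde S$. The predictable part of the request is $\rho=\sigma^2g(X)$.

**1) The main drift inequality.** The function $y^2\gamma'(y)$ is analytic and nonzero on $[0,y_1]$. Hence $|\gamma''/\gamma'|\le C/y$ there, for some $C=C(\eta)$. It follows that $\ln k$ is $C/\ell_0$-Lipschitz.

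Choose $\ell_0$ large, and then $s$ large. We have $|g|\le3/\ell_0$, so we can ensure that
$$|\rho|\le\delta/8,\qquad \mathbb E[\xi^2e^{C|\xi|/\ell_0}\mid X]\le2\sigma^2(1+\eta).$$
The function $V(x)=-\int_0^xg$ is bounded below, and $V''\le k$ almost everywhere. By (13), $k=g^2/2+2(\zeta-\bar x/s)/s^2$. With $\phi=\sigma g$, Taylor's formula gives
$$\begin{aligned}\mathbb E[V(x+\xi)-V(x)]&\le-\sigma^2g^2+(1+\eta)\sigma^2k\\&=-(1-\eta)\frac{\phi^2}2+(1+\eta)\frac{2\sigma^2}{s^2}\Big(\zeta-\frac{\bar x}s\Big).\end{aligned} \tag{18}$$

For large $s$, the right side is at most a negative constant outside $[\ell_0,y_1s]$. The transition density is continuous and positive. By Foster's criterion [17, Ch. 13], the law of $X(n)$ converges in total variation. Thus the limits
$$R_s=\lim_n\tfrac12\mathbb E\phi(n)^2,\qquad x_s=\lim_n\mathbb E\bar X(n)$$
exist. Summing (18) gives
$$(1-\eta)R_s+(1+\eta)\frac{2\sigma^2x_s}{s^3}\le(1+\eta)\frac{2\sigma^2\zeta}{s^2}. \tag{19}$$

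**2) The tails.** For $G(x)=([x-y_1s]^+)^2$,
$$\mathbb E[G(x+\xi)-G(x)]\le-\frac{4\sigma^2}{\eta s}[x-y_1s]^++4\sigma^2 .$$
Hence $\langle[X-y_1s]^+\rangle\le\eta s$ and $\mathbb EG(X(N))=O(N)$.

For $x\le\ell_0$, the drift of $X$ is at least $\sigma^2/\ell_0$. The exponential argument of Lemma 2 then gives $\sup_n\mathbb Ee^{-\theta X(n)}\le K_\eta$, with $\theta>0$ independent of $s$.

These two bounds show that $N^{-1}\sum_{n<N}\mathbb E\rho(n)=\mathbb EX(N)/N\to0$, so Theorem 4 applies. Take $L=\eta s$ and $\beta=s^{-2}$. By (16),
$$\langle Q_v\rangle\le x_s+\eta s+K_\eta\ln s .$$
By (19), $\langle\rho^2\rangle=2\sigma^2R_s\le Ks^{-2}$. For large $s$, we therefore have
$$\langle Q\rangle\le q_s:=x_s+K\eta s,\qquad \langle P\rangle-P^*\le K_\eta s^{-2}.$$

**3) Separating rate from backlog.** Put $\alpha_1=3s^2R_s/(2\sigma^2\zeta)$ and $\alpha_2=3q_s/(2\zeta s)$. Inequality (19) gives
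$$\alpha_1+2\alpha_2\le3+K\eta .$$
Since $q_s=\Theta(s)$, Theorem 2 applies to this policy for large $s$. It gives
$$\alpha_1\alpha_2^2\ge1-\eta .$$
By the equality case of the arithmetic–geometric mean inequality, the compact set of nonnegative pairs satisfying both constraints shrinks to $(1,1)$ as $\eta\to0$. Hence $\alpha_1,\alpha_2\le1+\eta'$, where $\eta'\to0$ with $\eta$.

Given a small $R$, define $s$ by $(1+\eta')\,2\sigma^2\zeta/(3s^2)=R$. Then $R_s\le R$, the excess power is at most $K_\eta R$, and $q_s\le(1+\eta')^{3/2}\kappa\sigma/\sqrt R$. Since $\eta'$ can be made arbitrarily small, the theorem follows. ∎

## Appendix G: Proof of Theorem 6

**Part 2.** For the upper bound, use Theorem 4 with $r=0$, $L=\varepsilon^{-3/4}$ and $\beta=(1-\eta)\varepsilon/\Delta$. The excess power is at most $\varepsilon$ for small $\varepsilon$. Kingman's bound [18] states that a random walk with step mean $-\beta$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\beta)$. Thus
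$$\langle Q\rangle\le\frac{\sigma^2\Delta}{2(1-\eta)\varepsilon}+K\varepsilon^{-3/4}.$$

For the lower bound, take $T=\lfloor t/\varepsilon^2\rfloor$ in (3). Its last term is $o(1/\varepsilon)$. Let $\mathsf B$ be a standard Brownian motion. Donsker's theorem and Fatou's lemma give
$$\liminf\varepsilon Q^*\ge\mathbb E\sup_{u\le t}(\sigma\mathsf B_u-u/\Delta).$$
The right side tends to $\sigma^2\Delta/2$ as $t\to\infty$. Letting $\eta\to0$ completes this part.

**Part 1.** By the central limit theorem, there is $c_0>0$ with $\mathbb E[-\Sigma_T]^+\ge c_0\sqrt T$ for all $T\ge1$. Put $x=\varepsilon+\sqrt{\min\{R,\varepsilon\}}$. Use (3) if $R\le\varepsilon$, and (4) otherwise. In both cases,
$$Q^*\ge c_0\sqrt T-KTx .$$
Taking $T=\lfloor(c_0/(2Kx))^2\rfloor$ gives $Q^*=\Omega(1/x)$.

The policy of part 2 gives $Q_G^*=O(1/\varepsilon)$ for every $R$. For $R>0$, apply Theorem 5 with $\eta=1$ at rate $\min\{R,\varepsilon/K\}$. This gives $Q_G^*=O(1/\sqrt{\min\{R,\varepsilon\}})$. The smaller of the two bounds is $O(1/x)$.

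**Part 3.** Theorem 5 gives the upper bound, because $K_\eta R\le\varepsilon$ eventually. For the lower bound, put $q=\sqrt{1-2\eta}\,\kappa\sigma/\sqrt R$. Then $q\to\infty$ and $\varepsilon q\to0$, so Theorem 2 rules out $\langle Q\rangle\le q$.

**Part 4.** Apply (6) at rate $\min\{R,\sqrt\varepsilon\}$. The added term is $o(\varepsilon^{-1/2})$, whereas $Q^*(\varepsilon,\infty)=\Theta(\varepsilon^{-1/2})$ by part 1. ∎

## Appendix H: Proof of Theorem 7

The assumptions imply $\Lambda\to\infty$ and $B\Lambda\ll\varepsilon$. Fix a small $\eta>0$ such that $1/\eta$ is an integer.

### 1) Lower Bound

We may assume that the backlog is finite. Let $T=\lfloor1/B\rfloor$. For $n\ge T$, let $a(n)$ be the largest $t\in\{1,\dots,T\}$ such that there is no poll in slots $n-t+1,\dots,n-1$. If $a(n)=t<T$, there is a poll in slot $n-t$. Each poll costs at least one bit, so
$$\langle\mathbf 1\{a=t\}\rangle\le B\le1/T\qquad(t<T). \tag{20}$$

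Let $\mathcal H_k$ be generated by the seed, all arrivals, all channel gains, and the capacities before slot $k$. The event $\{a(n)=t\}$ belongs to $\mathcal H_{n-t}$, because it can be decided by running the MT's rule with no answers after slot $n-t$. For the same reason,
$$y=Q_r(n-t)+\sum_{j=n-t}^{n-1}\big(v_t(j)-\mu\big)$$
is $\mathcal H_{n-t}$-measurable on that event.

With sums over the same slots, $Q_r(n)=y-\sum\tilde S+\sum U\ge0$. Here $\sum\tilde S$ is independent of $\mathcal H_{n-t}$. On $\{a(n)=t\}$, we therefore have
$$\mathbb E\Big[Q_r(n)+e^\Lambda\sum_{j=n-T}^{n-1}U(j)\ \Big|\ \mathcal H_{n-t}\Big]\ge y^++e^\Lambda\,\mathbb E[\Sigma_t-y]^+, \tag{21}$$
where $y$ is held fixed in the last expectation.

The moderate deviation theorem [19, Thm. 3.7.1] states that $\ln\Pr(\Sigma_t\ge z\sigma\sqrt t)\sim-z^2/2$ whenever $z\to\infty$ and $z=o(\sqrt t)$. Put $y_t=(1-\eta)\sigma\sqrt{2\Lambda t}$. For small $\varepsilon$, uniformly in $\eta T\le t\le T$,
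$$\Pr(\Sigma_t\ge y_t+\sqrt t)\ge e^{-(1-\eta)\Lambda}.$$
For such $t$, the right side of (21) is at least $y_t$. This is immediate if $y\ge y_t$. If $y<y_t$, its second term is at least $\sqrt t\,e^{\eta\Lambda}\ge y_t$.

The sequence $y_t\mathbf 1\{t\ge\eta T\}$ is nondecreasing. By (20), its long-run mean at $t=a(n)$ is at least its mean under the uniform law on $\{1,\dots,T\}$. Averaging (21) and using Lemma 1 gives
$$\langle Q\rangle+\frac{e^\Lambda T\varepsilon}\Delta\ge\frac1T\sum_{\eta T\le t\le T}y_t\ge(1-K\eta-o(1))\,\frac{2\sigma}3\sqrt{2\Lambda T}.$$
Finally, $e^\Lambda T\varepsilon\le B^{-1/2}$, which is negligible because $\Lambda\to\infty$.

### 2) Upper Bound

Now let $T$ be the least multiple of $1/\eta$ that is at least $(1+2\eta)/B$. Set
$$T_0=\eta T,\quad u=\sigma\sqrt{T/\eta},\quad \Gamma=\sigma\sqrt{2\Lambda T},\quad j_{\max}=\Big\lfloor\frac{\delta T_0}{16u}\Big\rfloor,\quad L=\sqrt T,\quad \beta=\frac\varepsilon{2\Delta}.$$
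Then $\beta\sqrt T\to0$ and $\beta T\to\infty$. Let $\Sigma^i_t$ be the sum of $\tilde S$ over the $t$ slots starting at $iT$.

*The code.* Put $e_0=j_0=0$. The MT polls in each slot $iT$, $i\ge1$. The server computes $\tilde e_i=e_{i-1}+\Sigma_T^{i-1}$. It obtains $j_i$ by rounding $\tilde e_i/u$ toward zero and clipping to $[-j_{\max},j_{\max}]$. It then sets $e_i=\tilde e_i-uj_i$.

The answer consists of $|j_i|$ ones, a zero, and a sign bit if $j_i\ne0$. Its length is at most $1+2j_i^2$. Since $e_i$ and $j_i$ have the same sign,
$$\mathbb Ee_i^2+u^2\,\mathbb Ej_i^2\le\mathbb E\tilde e_i^2=\mathbb Ee_{i-1}^2+\sigma^2T .$$
The average of $\mathbb Ej_i^2$ is thus at most $\eta$, and the bit rate is at most $(1+2\eta)/T\le B$.

We also have $|e_i|-u\le[\,|e_{i-1}|-u+|\Sigma_T^{i-1}|-uj_{\max}]^+$. By Hoeffding's lemma, $\mathbb Ee^{\theta(|\Sigma_T|-uj_{\max})}\le1/2$ for a small $\theta=\theta(\eta)$ and all large $T$. Induction gives
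$$\sup_i\mathbb Ee^{\theta(|e_i|-u)}\le2. \tag{22}$$

*The requests.* Let $p_0(x)=\sqrt{(1+\eta)(x+\eta)}$. Choose a Lipschitz function $p$ of period one with $p\ge p_0$ on $[0,1+\eta]$ and $\int_0^1p\le2/3+K\eta$. It suffices to raise $p_0$ within distance $2\eta$ of the ends of $[0,1]$.

For $n=iT+t$ with $0\le t<T$, use the tracking policy with
$$r(n)=\rho(n)=\Gamma\Big[p\Big(\frac{t+1}T\Big)-p\Big(\frac tT\Big)\Big]+\frac{uj_i}{T_0}\mathbf 1\{t<T_0\}.$$
For small $\varepsilon$, we have $|\rho|\le\delta/8$ and $\langle\rho^2\rangle\le K_\eta\Lambda/T\ll\varepsilon$. The shifted process $X^\circ=X+\Gamma p(0)$ satisfies
$$X^\circ(iT+t)=\Gamma p(t/T)-e_i-uj_i[1-t/T_0]^+-\Sigma_t^i. \tag{23}$$
By (22), $\mathbb E|e_i|$ and $\mathbb E|\tilde e_i|$ are at most $K_\eta\sqrt T$. Hence $\mathbb EX(n)$ is bounded in $n$, and
$$\langle X^\circ\rangle\le(2/3+K\eta+o(1))\,\Gamma .$$
Theorem 4 now applies. It gives excess power at most $\varepsilon$ and $\langle Q\rangle\le\langle Q_v\rangle+K\sqrt T$. By (9), it remains to show that
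$$\mathbb E\max_{k\le n}\big[-X^\circ(k)-\beta(n-k)\big]\le K_\eta\sqrt T. \tag{24}$$

*Proof of (24).* Define
$$\Xi_i=\max_{0\le t\le T+T_0}\big[\Sigma_t^i-\Gamma p_0(t/T)\big].$$
In (23), the quantity $e_i+uj_i[1-t/T_0]^+$ equals $e_i$ for $t\ge T_0$. For $t<T_0$, it lies between $e_i$ and $\tilde e_i=e_{i-1}+\Sigma_T^{i-1}$. Therefore, throughout period $i$,
$$-X^\circ\le\max\{e_i+\Xi_i,\ e_{i-1}+\Xi_{i-1}\}, \tag{25}$$
with the second term omitted for $i=0$.

For $l=1,\dots,1+1/\eta$ and $(l-1)T_0\le t\le lT_0$, we have
$$\Gamma p_0(t/T)\ge b_l:=\sigma\sqrt{2(1+\eta)\Lambda\,lT_0}.$$
Put $\theta_l=b_l/(\sigma^2lT_0)$. Then $\theta_l\to0$, and $\theta_l\ge1/\sqrt T$ eventually. In particular, $\ln\mathbb Ee^{\theta_l\tilde S}=(1+o(1))\sigma^2\theta_l^2/2$. For $z\ge0$, Doob's maximal inequality gives
$$\Pr(\Xi_i>z)\le\sum_l e^{-(1+\eta)(1-o(1))\Lambda-\theta_lz}\le K_\eta\,e^{-\Lambda-z/\sqrt T}.$$
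Consequently,
$$\mathbb E\max_{0\le h\le i}\big(\Xi_{i-h}-\beta Th/2\big)\le\sum_{h\ge0}\mathbb E[\Xi_0-\beta Th/2]^+\le\frac{K_\eta e^{-\Lambda}}\beta\le K_\eta\sqrt T .$$
By (22) and (16), $\mathbb E\max_{0\le h\le i}(e_{i-h}-\beta Th/2)\le u+K_\eta$.

For $n$ in period $i$, (25) bounds the maximum in (24) by the sum of these two maxima plus $2\beta T$. Since $\beta T\ll\sqrt T$, this proves (24).

We have shown that $\langle Q\rangle\le(2/3+K\eta+o(1))\,\sigma\sqrt{2\Lambda/B}$. Letting $\eta\to0$ in both bounds proves the theorem. ∎

## References

[1] X. Meng, W. Wang, Y. Wang, V. K. N. Lau, and Z. Zhang, "Closed-form delay-optimal computation offloading in mobile edge computing systems," arXiv:1906.09762, 2019.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

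[4] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, no. 2, 2018.

[5] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[6] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, "A lower bound on the queueing delay in resource constrained load balancing," arXiv:1807.02882, 2018.

[7] G. Mendelson and X. Kuang, "Load balancing using sparse communication," arXiv:2206.02410, 2022.

[8] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[9] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[10] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," arXiv:2002.01581, 2020.

[11] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

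[12] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

[13] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[14] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[17] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.

[18] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

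[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
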